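# Learnability of Threshold Influence from Independent Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narasimhan, Parkes and Singer bound the number of cascades needed to learn Linear Threshold (LT) influence functions by $\widetilde O((r+n)/\epsilon)$ on a graph with $n$ nodes and $r$ edges, whether or not activation times are observed. We study how far this can be improved when the in-degree is bounded by a constant and each node is a seed independently with probability $\kappa$. In their model, where a node exerts influence for one step, there is a sharp transition at $\kappa=1/2$. For $\kappa\ge1/2$, a number of cascades independent of $n$ suffices on every such graph. For $\kappa<1/2$, a large enough degree bound and small constant error, the worst-case sample complexity is $\Theta(n)$ without activation times and $\Theta(\log n)$ with them. When influence persists over time, the same dichotomy holds with critical point $\kappa=1-1/d$, where $d$ is the in-degree bound.

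## 1 Introduction

An influence function predicts, from the initial adopters of a behavior, who will eventually adopt it. Narasimhan, Parkes and Singer [1] studied the PAC learnability of such functions in two settings. Under *full observation* the learner sees when each node was influenced. Under *partial observation* it sees only the seeds and the final set. Their sample bound for the LT model is the same in both settings and holds for every seed distribution. For the Independent Cascade model they also consider independently chosen seeds (their Assumption 1).

Independent seeding looks like a strong restriction. Every node is seeded with constant probability, so a long chain of cause and effect is likely to be interrupted. One might expect influence to become local and easy to learn. We therefore ask:

*With independent seeds, must the number of cascades still grow with the network, and does it matter whether times are observed?*

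We consider graphs of in-degree at most a constant $d$ and a fixed seeding probability $\kappa$. For small constant error and failure probability, the worst-case sample complexities are as follows.

| LT dynamics | Regime | Full observation | Partial observation |
|---|---|---|---|
| Transient (the model of [1]) | $\kappa\ge 1/2$, any $d$ | $O(1)$ | $O(1)$ |
| Transient | $\kappa<1/2$, $d\ge d_0(\kappa)$ | $\Theta(\log n)$ | $\Theta(n)$ |
| Persistent | $(1-\kappa)d\le1$ | $O(1)$ | $O(1)$ |
| Persistent | $(1-\kappa)d>1$ | $\Theta(\log n)$ | $\Theta(n)$ |

Thus, below the transition, the partial-observation bound of [1] is optimal up to logarithms even for sparse graphs and independent seeds, while the full-observation bound improves exponentially. At and above the transition, the dependence on $n$ disappears. The lower bounds hold on acyclic graphs, for arbitrary learners, and when the only unknown parameters are the weights on the edges leaving one node.

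**Related work.** Threshold models go back to Granovetter [2] and were brought to influence maximization in [3]. The closest work to ours is [1], which He et al. [4] extend to random thresholds and missing observations. Adiga et al. [5] and Chistikov et al. [6] study distribution-free learning of threshold dynamics from single-step transitions. For Independent Cascades, Netrapalli and Sanghavi [7] use independent seeds and correlation decay to recover a bounded-degree graph from logarithmically many timed cascades, and Amin et al. [8] study recovery without times. Hanneke et al. [9] compare learning with and without intermediate steps for autoregressive models. We know of no earlier phase transition, or exponential separation between the two observation settings, for learning LT influence from independent seeds.

Several of our tools are borrowed. The unseen-bit argument follows Ehrenfeucht et al. [10]. Our clock adapts majority restoration [11] on random layered graphs [12]. The logarithmic lower bound uses the noise sensitivity of recursive monotone formulas [13]. The proof at $\kappa=1/2$ flips the unexplored part of a configuration, as color-switching arguments do in percolation [14]. The condition $(1-\kappa)d\le 1$ is an analogue of signal-decay conditions for noisy circuits [15].

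## 2 The Model

Let $G=(V,E)$ be a directed graph on $n$ nodes, without self-loops, in which each node $u$ has a set $N(u)$ of at most $d$ in-neighbors. Out-degrees are unrestricted. The parameter vector $\mathbf w$ consists of weights $w_{uv}\ge0$ and thresholds $k_u\ge 0$. The *rule* of $u$ is
$$f_u(Z)=\mathbf 1\Big(\sum_{v\in N(u)\cap Z}w_{uv}\ge k_u\Big).$$

**Cascades.** The seed set $X$ contains each node independently with probability $\kappa\in(0,1)$. We write $q=1-\kappa$. Let $Y_t$ be the set of nodes that *fire* (become influenced) at time $t$, with $Y_0=X$. A node $u$ that has not yet fired does so at time $t\ge1$

- in the *transient* model, if $f_u(Y_{t-1})=1$;
- in the *persistent* model, if $f_u(Y_0\cup\dots\cup Y_{t-1})=1$.

Let $\tau_u$ be the firing time of $u$, with $\tau_u=\infty$ if it never fires. The influence function is $F^{\mathbf w}_u(X)=\mathbf 1(\tau_u<\infty)$.

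**Learning.** The learner knows $G$ and $\kappa$ and receives $m$ independent cascades generated by an unknown $\mathbf w^*$. A fully observed cascade is $(Y_0,Y_1,\dots)$, and a partially observed one is $(X,\bigcup_tY_t)$. The error of a predictor $F:2^V\to\{0,1\}^n$ is
$$\mathrm{err}[F]=\frac1n\sum_{u}\mathbf P_X\big(F_u(X)\ne F_u^{\mathbf w^*}(X)\big).$$

Let $m_{\rm full}(n,\epsilon,\delta)$ and $m_{\rm part}(n,\epsilon,\delta)$ be the least $m$ such that, for every graph as above, some learner achieves error at most $\epsilon$ with probability at least $1-\delta$ for every $\mathbf w^*$. Clearly $m_{\rm full}\le m_{\rm part}$. Learners may be randomized, improper and computationally unbounded, although our upper bounds use proper learners. Constants may depend on $\kappa$ and $d$.

## 3 The Transient Model

**Theorem 1 (Transition in the transient model).**

1. *If $\kappa\ge1/2$, then for all $d,\epsilon,\delta$, both sample complexities are bounded independently of $n$.*
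2. *If $\kappa<1/2$, there is $d_0(\kappa)$ with the following property. For each $d\ge d_0(\kappa)$ there is $c>0$ such that, for large $n$ and uniformly over $\epsilon,\delta\in[n^{-1/2},c]$,*
$$m_{\rm part}=\Theta(n/\epsilon),\qquad m_{\rm full}=\Theta(\log n).\tag{1}$$

The proof rests on five lemmas, proved in Appendix A.

### 3.1 Upper bounds

A node that fires after many steps is reached by a wave of unseeded nodes. When $\kappa\ge1/2$, the seeds are at least as likely to form the same pattern. We turn this comparison into a telescoping sum, which is valid on graphs with cycles too.

**Lemma 2 (Short cascades).** *In the transient model with $\kappa\ge1/2$, for every $\mathbf w$, node $u$ and integer $R\ge1$,*
$$\mathbf P\big((d+1)^R<\tau_u<\infty\big)\le 1/R.$$

**Lemma 3 (Learning short cascades).** *In either model, suppose that $\mathbf P(t<\tau_u<\infty)\le\epsilon/4$ for all graphs of in-degree at most $d$, all $\mathbf w$ and all $u$. Then $m_{\rm part}=O\big(2^d(d+1)^t/(\epsilon\delta)^2\big)$.*

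**Lemma 4 (General upper bounds).** *In either model, $m_{\rm full}=O(\log(n/\delta))$ and $m_{\rm part}=O((n+\log(1/\delta))/\epsilon)$.*

### 3.2 Lower bounds

When $\kappa<1/2$, unseeded nodes are in the majority, and majority rules can sustain a wave that serves as a clock. With the clock, a network can carry a rare signal from any of many places to a common output.

For partial observation, we store $\Theta(n)$ bits in the firing times of nodes whose final states do not depend on those bits. Each bit affects the final set with probability only $O(\epsilon/n)$.

**Lemma 5 (Partial observation).** *In the setting of Theorem 1(2), $m_{\rm part}=\Omega(n/\epsilon)$.*

Under full observation, a node reveals nothing about its rule when it is a seed. After $m$ cascades, an expected fraction $\kappa^m$ of the nodes have been seeds every time. We build a network that is sensitive to this fraction.

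**Lemma 6 (Full observation).** *In the setting of Theorem 1(2), $m_{\rm full}=\Omega(\log n)$.*

*Proof of Theorem 1.* For part 1, apply Lemma 2 with $R=\lceil4/\epsilon\rceil$ and then Lemma 3 with $t=(d+1)^R$. Part 2 combines Lemmas 4–6. □

## 4 The Persistent Model

With persistent influence, a node that requires all its in-neighbors passes on any failure to fire. Such failures travel through unseeded nodes, so the critical point is that of a branching process.

**Theorem 7 (Transition in the persistent model).**

1. *If $(1-\kappa)d\le1$, then for all $\epsilon,\delta$, both sample complexities are bounded independently of $n$.*
2. *If $(1-\kappa)d>1$, there is $c>0$ such that (1) holds for large $n$, uniformly over $\epsilon,\delta\in[n^{-1/2},c]$.*

The proof is in Appendix B.

## 5 Conclusion

On graphs of bounded in-degree, independent seeding makes LT influence local only when seeds are frequent enough. Below the transition, activation times reduce the worst-case sample complexity from linear to logarithmic.

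Two quantitative questions remain. Our bound in Theorem 1(1) is doubly exponential in $1/\epsilon$, and we do not know the optimal dependence. Also, $1/2$ is the transient critical point when all constant degree bounds are allowed. We have not determined the critical point for each fixed $d$.

## References

[1] H. Narasimhan, D. C. Parkes, Y. Singer. Learnability of influence in networks. *NIPS*, 2015.

[2] M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 1978.

[3] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[4] X. He, K. Xu, D. Kempe, Y. Liu. Learning influence functions from incomplete observations. *NIPS*, 2016.

[5] A. Adiga, C. Kuhlman, M. Marathe, S. S. Ravi, A. Vullikanti. PAC learnability of node functions in networked dynamical systems. *ICML*, 2019.

[6] D. Chistikov, L. Estrada, M. Paterson, P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

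[7] P. Netrapalli, S. Sanghavi. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

[8] K. Amin, H. Heidari, M. Kearns. Learning from contagion (without timestamps). *ICML*, 2014.

[9] S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[11] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[12] A. Makur, E. Mossel, Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Transactions on Information Theory*, 2020.

[13] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 2003.

[14] M. Aizenman, B. Duplantier, A. Aharony. Path-crossing exponents and the external perimeter in 2D percolation. *Physical Review Letters*, 1999.

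[15] W. Evans, L. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 1999.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 2

Let $B_j$ be the set of nodes with a directed path of length at most $j$ to $u$. Then $|B_j|\le(d+1)^j$, and $N(v)\subseteq B_j$ for $v\in B_{j-1}$. Let $A_j(X)$ be the smallest set $A\subseteq B_j$ such that
$$v\in B_j\ \text{ and }\ f_v\big(X\cap(A\cup B_j^c)\big)=1\quad\Longrightarrow\quad v\in A.\tag{2}$$
It is obtained by starting from the empty set and repeatedly adding the nodes forced by (2). We need three properties.

**(a)** The set $A_j(X)$ is increasing in $X$. Each $v\in A_j(X)$ has $f_v(X)=1$, and hence $\tau_v\le1$.

**(b)** If $u\in A_j(X)$, then $u\in A_{j-1}(X)$. Indeed, $A_{j-1}(X)\cup(B_j\setminus B_{j-1})$ satisfies (2), so it contains $A_j(X)$.

**(c)** The construction of $A_j(X)$ never inspects the seed status of a node in $U=B_j\setminus A_j(X)$. Therefore, conditionally on $U$ and $X\setminus U$, the nodes of $U$ are still seeded independently with probability $\kappa$.

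Fix $1\le j\le R$. Let $X'=(X\setminus U)\cup(U\setminus X)$ be the seed set with $U$ flipped. We claim that
$$|B_j|<\tau_u<\infty\quad\Longrightarrow\quad u\notin A_j(X)\ \text{ and }\ u\in A_{j-1}(X'),\tag{3}$$
where all firing times refer to the cascade from $X$.

Assume the left side. The nodes of $B_j\setminus\{u\}$ fire at no more than $|B_j|-1$ distinct times. Hence no node of $B_j$ fires at some time $t_0\in\{1,\dots,|B_j|\}$. Put
$$L=\{v\in B_j:t_0<\tau_v<\infty\}.$$
Then $u\in L$. Every node of $L$ fires at time at least 2, so (a) gives $L\subseteq U\setminus X\subseteq X'$. In particular, $u\notin A_j(X)$.

We show by induction on $\tau_v$ that every $v\in L\cap B_{j-1}$ lies in $A_{j-1}(X')$. The set $Z=N(v)\cap Y_{\tau_v-1}$ satisfies $f_v(Z)=1$. It is contained in $B_j$, and hence in $L$ by the choice of $t_0$. So each node of $Z$ is in $X'$, and it is either outside $B_{j-1}$ or, by induction, in $A_{j-1}(X')$. Now (2) gives $v\in A_{j-1}(X')$. This proves (3).

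Condition on $U$ and $X\setminus U$. By (a), the event $u\in A_{j-1}((X\setminus U)\cup Z)$ is increasing in $Z\subseteq U$. By (c) and $q\le\kappa$, it is at least as likely for $Z=U\cap X$ as for $Z=U\setminus X$. Using (3) and then (b),
$$
\begin{aligned}
\mathbf P\big((d+1)^R<\tau_u<\infty\big)
&\le\mathbf P\big(u\notin A_j(X),\ u\in A_{j-1}(X)\big)\\
&=\mathbf P\big(u\in A_{j-1}(X)\big)-\mathbf P\big(u\in A_j(X)\big).
\end{aligned}
$$
The right sides sum to at most 1 over $j=1,\dots,R$. □

### A.2 Proof of Lemma 3

Let $F^{\mathbf w,t}_u(X)=\mathbf 1(\tau_u\le t)$. This function is determined by the rules of at most $(d+1)^t$ nodes. So for each $u$ there are at most $K=2^{2^d(d+1)^t}$ possibilities.

Choose $\overline{\mathbf w}$ to minimize the training error of $F^{\mathbf w,t}$, and output $F^{\overline{\mathbf w}}$. For each $u$, take the largest absolute difference between training and true error among its $K$ functions, and let $\Gamma$ be the average of these differences over $u$. Hoeffding's maximal inequality gives $\mathbf E\,\Gamma\le\sqrt{\ln(2K)/(2m)}$. Applying the hypothesis to both $\overline{\mathbf w}$ and $\mathbf w^*$,
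$$\mathrm{err}[F^{\overline{\mathbf w}}]\le\mathrm{err}[F^{\overline{\mathbf w},t}]+\frac\epsilon4\le\mathrm{err}[F^{\mathbf w^*,t}]+2\Gamma+\frac\epsilon4\le\frac\epsilon2+2\Gamma.$$
If $m\ge8\ln(2K)/(\epsilon\delta)^2$, Markov's inequality gives $\mathbf P(\Gamma>\epsilon/4)\le\delta$. □

### A.3 Proof of Lemma 4

For $Z\subseteq N(u)$, the event that $u\notin X$ and $X\cap N(u)=Z$ has probability at least $\beta=\min(\kappa,q)^{d+1}$. On this event, $Y_1$ reveals $f_u(Z)$. By a union bound, $\lceil\beta^{-1}\ln(2^dn/\delta)\rceil$ fully observed cascades reveal every rule with probability at least $1-\delta$.

For partial observation, there are at most $2^{2^dn}$ influence functions on $G$. One with error above $\epsilon$ agrees with $m$ cascades with probability at most $e^{-\epsilon m}$. So any consistent choice succeeds once $m\ge(2^dn+\ln(1/\delta))/\epsilon$. □

### A.4 Building blocks for the lower bounds

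A node *copies* $v$ if $v$ is its only in-neighbor, with weight 1 and threshold 1.

Each construction has an acyclic *core* of at most $n/2$ nodes with an output node $o$. All remaining nodes are *followers* that copy $o$. An unseeded follower fires exactly when $o$ fires at some time.

The core contains a node $z$ with no in-neighbors and threshold 1. The only unknown parameters are weights $h_i\in\{0,1\}$ on certain edges leaving $z$. If $z\notin X$, the cascade does not depend on the vector $h$.

The next lemma applies to both models.

**Lemma 8 (Unseen bits).** *Suppose that $E_i$ and $P_i$ are events determined by the seeds in the core, with the following properties.*

- *Each $E_i$ has probability at most $\pi$. Outside $E_i$, flipping $h_i$ never changes the final set.*
- *The $P_i$ are disjoint and have total probability $\sigma$. On $P_i$, the output fires if and only if $h_i=1$.*

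*Then $m_{\rm part}>1/(2\pi)$ whenever $\epsilon\le q\sigma/16$ and $\delta<1/7$.*

*Proof.* Draw $h$ uniformly and let $m\le1/(2\pi)$. For each $i$, with probability at least $1/2$ no training seed set lies in $E_i$. In that case the learner's output is independent of $h_i$. Its prediction for any unseeded follower and any $X\in P_i$ is then wrong with probability $1/2$.

Let $e$ be the part of the error contributed by unseeded followers and seed sets in $\bigcup_iP_i$. Let $e_{\max}\ge q\sigma/2$ be its value when all those predictions are wrong. Then $0\le e\le e_{\max}$ and $\mathbf E\,e\ge e_{\max}/4$. It follows that $\mathbf P(e>e_{\max}/8)\ge1/7$, and this holds for some fixed $h$. □

A *funnel* is a layered graph with inputs in its first layer and a single output in its last. Edges go from each layer to the next. When some non-input nodes are declared *open*, an input is *linked* if it has a path to the output whose other nodes are all open.

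**Lemma 9 (Linear-size funnel).** *Let $b$ be an integer and $p\le1$, with $bp>1$. For all large $N$ there is a funnel with $N$ inputs, $O(N)$ nodes and $O(\log N)$ layers, in which each non-input node has between 1 and $b$ in-neighbors. If its non-input nodes are open independently, each with probability at least $p$, the expected number of linked inputs is $\Omega(N)$.*

*Proof.* By monotonicity, we may let every node, including the inputs, be open with probability exactly $p$. Call a node *useful* if it has an entirely open path to the output. Fix $1<\lambda<bp$ and $\alpha>0$ with $\theta:=bp(1-2b\alpha)>\lambda$.

Build backwards from the output. Start with a complete $b$-ary tree whose number $n_0$ of leaves is a large constant. These leaves form layer 0. Add layers of sizes $n_{t+1}=\lfloor\lambda n_t\rfloor$ as long as the size is at most $N$. Each node of layer $t$ chooses $b$ in-neighbors in layer $t+1$, uniformly and independently, with repetitions merged. The last layer added has at least $N/\lambda$ nodes. These are the inputs, which we pad with isolated nodes.

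The initial tree is entirely open with positive constant probability. Suppose layer $t$ has at least $\alpha n_t$ useful nodes. Take $k=\lceil\alpha n_t\rceil\le2\alpha n_t$ of them and expose their $bk$ choices in turn. Each choice is new and open with conditional probability at least $p(1-2b\alpha)$. The number of useful nodes in layer $t+1$ therefore dominates a binomial variable of mean $\theta k$. By a Chernoff bound, it is at least $\lambda k\ge\alpha n_{t+1}$ except with probability $e^{-\Omega(n_t)}$.

For large $n_0$, these failure probabilities sum to at most $1/2$. Thus $\Omega(N)$ inputs are linked in expectation, and some fixed choice of edges achieves this. □

**Due times.** For the rest of Appendix A, the model is transient and $\kappa<1/2$. Each core node $v$ has a *due time* $\ell(v)$, with $\ell(z)=0$ and all other due times positive. Every edge from $v'$ to $v$ will satisfy $\ell(v')\ge\ell(v)-1$. Edges of unknown weight will enter only nodes with due time 1.

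A node that fires is *early*, *on* or *late* according as it fires before, at or after its due time.

**Lemma 10 (Timing).**

1. *For fixed $X$, the early nodes and their firing times do not depend on $h$.*
2. *Let $v\ne z$. Suppose all its in-neighbors have due time $\ell(v)-1$, and $k_v$ exceeds half their total weight. Then $v$ is on if and only if it is unseeded and its on in-neighbors have total weight at least $k_v$.*

*Proof.* For part 1, we show by induction on $t$ that the event $\tau_v=t$ does not depend on $h$ when $t<\ell(v)$. This is clear for $t=0$. For $t\ge1$ we have $\ell(v)\ge2$, so the rule of $v$ is fixed. Its in-neighbors have due times above $t-1$, so the induction hypothesis applies to them and to the earlier history of $v$.

In part 2, necessity is immediate. Conversely, if the on in-neighbors have weight at least $k_v$, the remaining ones have weight below $k_v$ and cannot make $v$ fire early. □

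**The clock.** Put $\zeta=(q-1/2)/3$ and fix $0<\eta\le\zeta$. Choose an odd $s\ge3$ such that
$$\mathbf P\big(\mathrm{Bin}(s,1/2+\zeta)>s/2\big)\ge1-\eta.$$

A clock has layers $1,\dots,T$, each of $W=\lceil\zeta^{-2}\ln(T/\eta)\rceil$ nodes. Layer $j$ has due time $j$. A *tap* in a layer is a list of $s$ of its nodes, with repetitions allowed. Giving a tap to $v$ adds weight 1 to the edge from each entry to $v$. The tap is *sound* if more than $s/2$ of its entries are on.

Nodes of layer 1 copy $z$. Each later node has a tap in the preceding layer and threshold $(s+1)/2$. The clock *runs* if every layer has at least $(1/2+\zeta)W$ nodes on.

**Lemma 11 (Clock).** *The taps can be chosen so that, given $z\in X$, the clock runs with probability at least $1-\eta$.*

*Proof.* Choose all entries uniformly and independently. Nodes of layer 1 are on independently with probability $q$. Condition on the first $j$ layers, with layer $j$ meeting the requirement. By Lemma 10(2), the nodes of layer $j+1$ are on independently with probability at least $q(1-\eta)\ge1/2+2\zeta$. By Hoeffding's inequality, each layer is the first to fail with probability at most $e^{-2\zeta^2W}\le\eta/T$. Sum over layers and fix the taps by averaging. □

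**Gates.** A gate with due time $j+1$ has inputs with due time $j$.

- An *AND gate* has two inputs of weight 1 and threshold 2.
- An *OR gate* has one or two inputs of weight $s$ each, a tap in clock layer $j$, and threshold $(3s+1)/2$. It is *open* if it is unseeded and its tap is sound.

Lemma 10(2) gives the following properties.

**(G1)** An AND gate is on exactly when it is unseeded and both inputs are on.

**(G2)** An OR gate is on only if it is unseeded and some input is on. It is on whenever it is open and some input is on.

Clock nodes are never late, so a gate can be late only if two of its inputs are late. All our networks will have in-degree at most $s+2$. Since $\eta$ will depend only on $\kappa$, this defines $d_0(\kappa)$.

### A.5 Proof of Lemma 5

We first build a tree in which the seeds select a single leaf with constant probability. We then hide its state in firing times and join many copies by a funnel.

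**Step 1: the selecting tree.** Leaves are at level 1 and the root is at level $D$. Each node at level $j+1$ has $\nu_j\in\{1,2\}$ children. Define $\mu_1=q$ and $\mu_{j+1}=\nu_jq\mu_j$. Thus $\mu_j$ is the expected number of leaves with an entirely unseeded path to a given node of level $j$.

Fix an integer $k$ with $2q^{k+1}\le1/2$. The sequence $(\nu_j)$ starts with $J\ge1$ blocks, each consisting of $k$ ones followed by a two. It continues with twos until $\mu_j$ first reaches 1, which happens because $2q>1$. That level is $D$.

Let $g$ be the number of leaves. The tree has at most $2(k+1)g$ nodes, and
$$1\le gq^D=\mu_D<2,\qquad \sum_{j:\nu_j=2}\mu_j\le\sum_{i\ge0}2^{-i}+\sum_{i\ge0}(2q)^{-i}=O(1).\tag{4}$$
Increasing $J$ by one multiplies $g$ by a factor between 2 and a constant.

Call a leaf *clear* if its path to the root is entirely unseeded. Given that one leaf is clear, the subtrees hanging off its path contain other clear leaves independently. For a subtree rooted at level $j$, this has probability at most $\min(q,\mu_j)$. Since $1-x\ge e^{-x/\kappa}$ on $[0,q]$, (4) gives
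$$\mathbf P(\text{a given leaf is the only clear leaf})=\Omega(q^D).\tag{5}$$

**Step 2: a group.** A *group* consists of this tree and a chain $y_1,\dots,y_D$. Node $y_1$ copies $z$, and $y_{j+1}$ copies $y_j$. Both $y_j$ and the tree nodes of level $j$ have due time $j$. The tree has the following rules.

- Leaf $i$ has weight 1 from $y_1$, weight $h_i$ from $z$, and threshold 1.
- A node at level $j\ge2$ has weight 3 from $y_j$, weight 2 from $y_{j-1}$, weight 1 from each child, and threshold 3.

When $z\in X$, a group has four properties.

**(i)** *Every node of the group fires.* Node $y_j$ fires by time $j$, and each tree node of level $j$ fires by time $\tau_{y_j}+1$. In particular, the root fires by time $D+1$. By Lemma 10(1), its firing time depends on $h$ only through whether it is on.

**(ii)** *If one of $y_2,\dots,y_D$ is a seed, the root is early.* In this case $\tau_{y_D}\le D-2$.

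**(iii)** *If the chain is unseeded, the root is on exactly when some clear leaf has $h_i=1$.* Here $\tau_{y_j}=j$ for all $j$. An unseeded leaf is on exactly when $h_i=1$. An unseeded node at a higher level cannot be early, as its children have total weight at most 2. It is on exactly when a child is on.

**(iv)** *Flipping $h_i$ can change whether the root is on only if leaf $i$ is clear and $y_1,\dots,y_{D-1}$ are unseeded.* Within the group, the flip affects only the path from leaf $i$ to the root, and it affects no early firing. So a change in whether a non-leaf path node is on requires such a change at its path child. Every path node must therefore change, and hence be unseeded. Moreover, the children of the root matter at time $D$ only if $y_{D-1}$ is on, which requires $y_1,\dots,y_{D-1}$ to be unseeded.

**Step 3: the network.** Take $N$ groups with separate unknown bits. Make their roots the inputs of the funnel of Lemma 9, with $b=2$, $\eta=\zeta$ and $p=q(1-\eta)>1/2$. Its other nodes are OR gates that tap one common clock. Its output is $o$.

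Choose the gates' taps independently at random. Conditionally on any outcome in which the clock runs, the gates are open independently, each with probability at least $p$. By Lemmas 9 and 11, we can fix the taps so that, given $z\in X$, the expected number of linked roots is $\Omega(N)$.

Let $E_i$ be the event in (iv). By (4), it has probability
$$\pi=q^{2D-1}=O(g^{-2}).$$
Outside $E_i$, flipping $h_i$ changes neither the final state of a group node nor the firing time of a root. Hence it does not change the final set.

Let $P_i$ be the event that all of the following hold:

- $z$ is a seed;
- the chain in the group of $i$ is unseeded, and $i$ is that group's only clear leaf;
- every other group has a seed among $y_2,\dots,y_D$;
- the root of the group of $i$ is linked.

These events are disjoint. On $P_i$, if $h_i=1$, then (iii) and (G2) show that $o$ is on. By Lemma 10(1), $o$ is therefore not early for any $h$. If $h_i=0$, then (ii) and (iii) show that no root is on and at most one is late. So no gate is on or late, and $o$ never fires. Thus the hypotheses of Lemma 8 hold.

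Suppose $N/g\le1/8$, so that $Nq^{D-1}\le1/2$. Given $z\in X$, the last three conditions defining $P_i$ concern disjoint sets of nodes. By (4) and (5),
$$\sigma=\kappa\cdot q^D\cdot g\,\Omega(q^D)\cdot(1-q^{D-1})^{N-1}\cdot\Omega(N)\ge c_1N/g$$
for a constant $c_1>0$.

**Step 4: parameters.** The core has $O(Ng)$ nodes. Fix a small constant $\gamma>0$ so that $N=\lfloor\gamma n/g\rfloor$ gives at most $n/2$ nodes. Take the largest $J$ for which
$$\gamma n/g^2\ge32\epsilon/(qc_1).$$
Then $g^2=\Theta(n/\epsilon)$. Since $\epsilon\ge n^{-1/2}$, we have $N=\Omega(n^{1/4})$ and $N\ge\gamma n/(2g)$ for large $n$. Also $N/g=O(\epsilon)$, which is at most $1/8$ for small $c$. Hence $\sigma\ge16\epsilon/q$, and Lemma 8 gives $m_{\rm part}=\Omega(g^2)=\Omega(n/\epsilon)$. □

### A.6 Proof of Lemma 6

We write the proof for OR gates with $b$ inputs, where $bq>1$, so that it can be reused in Appendix B. Here $b=2$.

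**Constants.** Fix $1<\lambda<bq$. Choose $0<\alpha<q/2$ so small that
$$bq(1-b\alpha)>\lambda,\qquad 2b\alpha\lambda/(\lambda-1)\le0.1.$$
Put $K=1+\log_\lambda(1/(q\alpha))$. Choose $\eta$ so small that $2\eta K\le0.1$ and that $p=q(1-2\eta)$ satisfies $bp(1-b\alpha)\ge\lambda$.

Every OR gate has a private clock. By Lemma 11 and averaging, its tap can be fixed so that, given $z\in X$, the gate is open with probability at least $p$, independently of its inputs.

**The formula.** We build trees $\mathcal T_1,\mathcal T_2,\dots$, where the root of $\mathcal T_j$ has due time $j$. The tree $\mathcal T_1$ is a leaf with threshold 1 and an edge of unknown weight from $z$. Let $a_j$ be the probability that the root of $\mathcal T_j$ is on, given $z\in X$, for uniform $h$. Thus $a_1=q/2$.

If $a_j>\alpha$, form $\mathcal T_{j+1}$ as the AND of two copies of $\mathcal T_j$. Otherwise take the OR of $b$ copies. Copies have separate unknown bits and share only $z$. By (G1) and (G2),
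$$\text{AND: }\ a_{j+1}=qa_j^2,\qquad\qquad\text{OR: }\ \lambda a_j\le bp\,a_j(1-a_j)^{b-1}\le a_{j+1}\le bq\,a_j.$$
It follows that $a_j\ge q\alpha^2$ for all $j$. A run of consecutive OR steps has length at most $K$, and the values $a_j$ at which these steps are taken sum to at most $\alpha\lambda/(\lambda-1)$.

A *round* is an AND step followed by the maximal, possibly empty, run of OR steps. Perform $k=\lfloor\gamma\ln n\rfloor$ rounds and let $o$ be the root. The depth is $O(k)$, so the core, including its clocks, has $e^{O(k)}\le n/2$ nodes for a small constant $\gamma$.

**Two indistinguishable networks.** Draw $h$ uniformly and draw $m$ training seed sets. Obtain $h'$ by resampling the bit of each leaf that is a seed in all $m$ of them. Then $h$ and $h'$ produce identical fully observed training cascades. Each is uniform and independent of the training seed sets. The pairs $(h_i,h'_i)$ are independent across leaves, and each of the two kinds of disagreement has probability $\kappa^m/4$.

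Take a fresh seed set $X$, conditioned on $z\in X$. Let $\Delta_j$ be the probability that the root of $\mathcal T_j$ is on under $h$ but not under $h'$. Put $x_j=\Delta_j/a_j$, so that $x_1=\kappa^m/2$.

At an AND step, the root is on under both vectors with probability $q(a_j-\Delta_j)^2$. Hence
$$x_{j+1}=1-(1-x_j)^2\ge\min(1.5\,x_j,\ 0.75).$$

At an OR step, consider the event that the gate is open, one input is on under $h$ only, and the others are on under neither vector. This gives $\Delta_{j+1}\ge bp\,\Delta_j(1-2a_j)^{b-1}$, and so
$$x_{j+1}\ge(1-2\eta)(1-2ba_j)\,x_j.$$
By the choice of constants, a whole run of OR steps multiplies $x_j$ by at least $0.8$. After $k$ rounds, therefore,
$$x_j\ge\min\big(1.2^k\kappa^m/2,\ 0.6\big).$$
For $m\le c'\ln n$, with $c'$ a small constant and $n$ large, this minimum is $0.6$. At the output we then have $\Delta\ge0.6\,q\alpha^2$.

No core node is ever late, and early firings do not depend on $h$. So if $o$ is on under $h$ but not under $h'$, it fires under $h$ and never fires under $h'$. The two influence functions then disagree at every unseeded follower.

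The learner's errors against $h$ and $h'$ thus have expected sum at least $\kappa q\Delta/2$. Hence some fixed $h$ forces expected error at least $c_2=0.15\,\kappa q^2\alpha^2$. Since errors are at most 1, the error exceeds $c_2/2$ with probability at least $c_2/2$. This proves the lemma for $c<c_2/2$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 7(1)

A node that fires at time $t\ge2$ has an in-neighbor that fired at time $t-1$, since otherwise it would have fired sooner. So if $t<\tau_u<\infty$, more than $t$ nodes have an entirely unseeded path to $u$.

Explore these nodes backwards from $u$. Each explored node exposes at most $d$ new nodes, each unseeded with probability $q$. The total is stochastically dominated by the size of a branching process with offspring distribution $\mathrm{Bin}(d,q)$. Since $dq\le1$ and $q<1$, that process is almost surely finite. Thus $\mathbf P(t<\tau_u<\infty)\to0$ as $t\to\infty$, uniformly in the graph, $\mathbf w$ and $u$. Lemma 3 applies. □

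### B.2 Proof of Theorem 7(2)

Lemma 4 gives the upper bounds. For the lower bounds, note that $dq>1$ implies $d\ge2$.

In an acyclic persistent network, a node fires exactly when it is a seed or its rule accepts the final set. We now call a node *on* if it **never fires**, and redefine the gates.

- An AND gate has two inputs of weight 1 and threshold 1.
- An OR gate has between 1 and $d$ inputs of weight 1, and threshold equal to its number of inputs. It is open if it is unseeded.

These gates satisfy (G1) and (G2) without any clock.

**Full observation.** Apply the proof in A.6 with $b=d$. Given $z\in X$, a leaf is now on exactly when it is unseeded and $h_i=0$, so $a_1$ and $\Delta_1$ are unchanged. The recursions use only (G1) and (G2). A disagreement about whether $o$ is on is now, by definition, a disagreement about whether it fires. Hence $m_{\rm full}=\Omega(\log n)$.

**Partial observation.** Take $M$ *row* chains and $M$ *column* chains, each with $L$ nodes. The first node of a chain has no in-neighbors and threshold 1, and every other node copies its predecessor. The end of a chain is on with probability $\rho=q^L$.

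For each row–column pair $i$, let $y_i$ be the AND of the two chain ends. Add a node $v_i$ with weight 1 from $y_i$, weight $h_i$ from $z$, and threshold 1. Make the $M^2$ nodes $v_i$ the inputs of a funnel of OR gates, using Lemma 9 with $b=d$ and $p=q$.

Let $E_i$ be the event that both chain ends of $i$ are on. It has probability $\pi=\rho^2$. Outside $E_i$, node $v_i$ fires for either value of $h_i$, so flipping $h_i$ does not change the final set.

Let $P_i$ be the event that all of the following hold:

- $z$ is a seed;
- the two chain ends of $i$ are on, and no other chain end is;
- $y_i$ and $v_i$ are unseeded, and $v_i$ is linked.

These events are disjoint. On $P_i$, no other funnel input is on, and $v_i$ is on exactly when $h_i=0$. By (G2), the output fires exactly when $h_i=1$. If $M\rho\le1/4$, then
$$\sigma\ge\kappa q^2\rho^2(1-2M\rho)\cdot\Omega(M^2)\ge c_3(M\rho)^2$$
for a constant $c_3>0$.

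Set $M=\lfloor\gamma\sqrt n\rfloor$, and take the largest $L$ with $c_3(Mq^L)^2\ge16\epsilon/q$. Then $(M\rho)^2=\Theta(\epsilon)$, so $M\rho\le1/4$ for small $c$. Also $L=O(\log n)$, so the core has $O(M^2+ML)\le n/2$ nodes for a small constant $\gamma$ and large $n$. Lemma 8 gives
$$m_{\rm part}>\frac1{2\rho^2}=\Omega(n/\epsilon).\qquad\square$$
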